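# Bayesian Consensus Seeking With Noisy Inter-Agent Communication: A Cube Root Law for Gaussian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study networked agents whose states are their conditional expectations of a common square integrable random variable, and who measure their neighbors' states in martingale difference noise of bounded variance. On a strongly connected digraph they reach consensus in mean square and almost surely. If the variable is a sum of terms each known to one agent, the limit is the variable itself and the mean square error is $O(t^{-1/3})$, also under random link failures. In the linear Gaussian model on a fixed strongly connected digraph, this order is exact unless some agent knows the variable initially. When, in addition, the links are bidirectional with equal noise variances in the two directions, the error is asymptotic to $(3Kt)^{-1/3}$, where $K$ is the value of an explicit convex program.**

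***Index Terms*—Bayesian agreement, consensus problems, convergence rate, directed graphs, measurement noise, random link failure.**

## I. Introduction

Agents in a network usually seek consensus in order to pool information that none of them holds alone. Measurement noise interferes with this purpose. Huang and Manton [9] showed that a stochastic approximation algorithm restores agreement on any digraph with a spanning tree, and their result has been extended to many time-varying networks [7], [12]. Their analysis also shows that the common component of the states performs a random walk, so that the limit retains a weighted sum of past noises. Smaller step sizes reduce this error but slow the convergence [10].

An older formulation, due to Borkar and Varaiya [4] and related to Aumann's theorem [2], has no step size. Each agent uses the state

$$x_t^i=E[\theta\mid \text{all data available to agent } i \text{ at time } t],$$

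where $\theta$ is the quantity of interest; see also [14]. With Gaussian signals and exact communication, such agents reach the centralized estimate in finitely many steps [5], [13]. As pointed out in [9], the early stochastic theory assumes that messages arrive without error. We ask what these agents learn under the measurement model of [9], and how fast. The difficulty is that an agent does not know what its neighbors have received, so its estimation problem involves the whole history of the other agents' noises.

Some results with imperfect messages are known. Aaronson [1] bounded the time to approximate agreement when messages are rounded or slightly perturbed by design. Deshpande, Mossel and Sohn [6] proved agreement and efficiency of the limit for agents who exchange samples from their posteriors. The closest rate result is that of Vives [15], who found precision of order $t^{1/3}$ for a continuum of agents observing one public noisy record of their average action. There, learning is slow because agents put less and less weight on their private signals as the public record improves. Our mechanism is different: for independent signals, making the measurements public removes the slowdown (Section IV). To our knowledge, the rate on a network with privately observed noisy links has not been determined.

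This note makes three contributions. First, for strongly connected digraphs we prove mean square and almost sure consensus under second moment conditions. If $\theta$ is a sum of privately known terms, the noise leaves no error in the limit, and the mean square error is $O(t^{-1/3})$. Second, for the linear Gaussian model in which no agent initially knows $\theta$, we prove a matching lower bound on every fixed strongly connected digraph. Thus an arbitrarily small noise turns finite time convergence into a cube root law. Third, when this model has symmetric links, we determine the exact asymptotic constant.

The upper bound uses the mean square error as a potential, as in [1]. It converts agreement into accuracy through orthogonality to the private signals, an idea used without noise in [5], [11], [13]. The lower bound joins different perturbations for different agents into one perturbation of the noise, in the spirit of cut-and-paste arguments in communication complexity [3]. The constant comes from a monotonicity formula, which forces the response of the states to past noises into a product form.

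Section II formulates the problem, and Section III contains auxiliary lemmas. The convergence theorems are in Section IV. Section V treats link failures, Section VI gives examples, and Section VII concludes.

## II. The Bayesian Consensus Problem

Let $G=(\mathcal N,\mathcal E)$ be a digraph without self-loops on $\mathcal N=\{1,\dots,n\}$, $n\ge2$. An edge $(k,i)\in\mathcal E$ means that agent $i$ measures the state of agent $k$. Put $\mathcal N_i=\{k:(k,i)\in\mathcal E\}$.

For random variables we write $\langle X,Y\rangle=E[XY]$ and $\|X\|^2=EX^2$. The positive constants $c,C$ may depend on the model and change from line to line, but do not depend on time. We write $f_t\asymp g_t$ if $cg_t\le f_t\le Cg_t$ for $t\ge1$.

### A. Measurement Model

Agent $i$ starts with a private signal $z^i$. At each time $t\ge0$ it has a state $x_t^i\in\mathbb R$ and receives

$$y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathcal N_i. \tag{1}$$

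Let $w_t$ be the vector of all noises at time $t$, and let $\mathcal F_t=\sigma(\theta,z^1,\dots,z^n,w_0,\dots,w_{t-1})$.

(**A1**) $G$ is strongly connected. □

(**A2**) $E\theta^2<\infty$, $E[w_t^{ik}|\mathcal F_t]=0$, and $\sup_{i,k,t}\|w_t^{ik}\|<\infty$. □

### B. Bayesian Update Rule

The agents know the model and use

$$x_t^i=E[\theta|\mathcal F_t^i],\qquad \mathcal F_t^i=\sigma\left(z^i,\ y_u^{ik}:k\in\mathcal N_i,\ u<t\right). \tag{2}$$

Equations (1) and (2) determine the states recursively.

*Definition 1:* As in [9], the agents reach *mean square* (resp., *strong*) *consensus* if all $x_t^i$ converge to one random variable in mean square (resp., almost surely). □

The limit need not be $\theta$. For instance, if $\theta$ is the product of two independent fair signs held by different agents, all states may stay at zero. The next condition covers averages and other linear statistics.

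(**A3**) $\theta=\xi^1+\dots+\xi^n$, where $\xi^i$ is a square integrable function of $z^i$. □

The linear Gaussian model is the following special case of (**A2**) and (**A3**).

(**A4**) The $z^i$ are finite dimensional, zero mean and jointly Gaussian, with arbitrary joint covariance, and $\theta$ is a linear function of them. The noises $w_t^{ik}\sim N(0,\sigma_{ik}^2)$, $\sigma_{ik}>0$, are mutually independent and independent of the signals. □

*Remark:* Suppose the agents estimate a zero mean parameter $\vartheta$ that is jointly Gaussian with the signals, and the noises are independent of $(\vartheta,z^1,\dots,z^n)$. Their states are then given by (2) with $\theta=E[\vartheta|z^1,\dots,z^n]$. In this case $\|x_t^i-\theta\|^2$ is the excess error over the centralized estimate.

We use the notation

$$e_t^i=\theta-x_t^i,\qquad v_t^i=\|e_t^i\|^2=\langle e_t^i,\theta\rangle,\qquad V_t=\sum_i v_t^i,$$

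$$d_t=\max_{i,j}\|x_t^i-x_t^j\|^2,\qquad r_t=\max_{i,j}|v_t^i-v_t^j|.$$

Each $x_t^i$ is a martingale in its own filtration, so $v_t^i$ is nonincreasing.

## III. Auxiliary Lemmas

For $(k,i)\in\mathcal E$, let $g_t^{ik}=\langle e_t^i,e_t^i-e_t^k\rangle$.

*Lemma 2:* Under (**A2**),

$$v_t^i-v_{t+1}^i\ge c\,(g_t^{ik})^2,\qquad (k,i)\in\mathcal E. \tag{3}$$

If (**A1**) also holds, then

$$V_t-V_{t+1}\ge c\,(d_t^2+r_t^2). \tag{4}$$

*Proof:* The variable $\eta=y_t^{ik}-x_t^i=e_t^i-e_t^k+w_t^{ik}$ is $\mathcal F_{t+1}^i$-measurable. By (**A2**), $\langle e_t^i,\eta\rangle=g_t^{ik}$ and $\|\eta\|^2\le M$ for a constant $M>0$. We have $v_{t+1}^i\le\|e_t^i-\lambda\eta\|^2$ for every real $\lambda$, and $\lambda=g_t^{ik}/M$ gives (3).

Next,

$$2g_t^{ik}=v_t^i-v_t^k+\|x_t^i-x_t^k\|^2. \tag{5}$$

Let $\bar g=\max_{(k,i)\in\mathcal E}|g_t^{ik}|$. Every edge lies on a directed cycle of length at most $n$. Summing (5) around that cycle gives $\|x_t^i-x_t^k\|^2\le2n\bar g$, and then (5) gives $|v_t^i-v_t^k|\le(2n+2)\bar g$. The triangle inequality along paths yields $d_t+r_t\le C\bar g$, which proves (4). □

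*Lemma 3:* Assume (**A2**). If $(k,i)\in\mathcal E$ and $v_t^k=O(t^{-\alpha})$ with $0<\alpha\le1$, then $v_t^i=O(t^{-\alpha})$.

*Proof:* We may assume $v_{2t}^i>0$. If $v_u^i\le4v_u^k$ for some $u\in[t,2t)$, then $v_{2t}^i\le4v_t^k$. Otherwise $g_u^{ik}\ge v_u^i-(v_u^iv_u^k)^{1/2}\ge v_u^i/2$ throughout this interval. Then (3) gives $1/v_{u+1}^i-1/v_u^i\ge c$, so $v_{2t}^i\le C/t$. Monotonicity covers the odd times. □

For the rest of this section assume (**A4**). Let $S^i$ be the linear span of the components of $z^i$, and let $S=S^1+\dots+S^n$. Let $H$ be the Gaussian Hilbert space generated by $S$ and the noises, and let $P_S$ be the orthogonal projection onto $S$. By induction on $t$, the state $x_t^i$ is the orthogonal projection of $\theta$ onto

$$H_t^i=\operatorname{span}\{S^i,\ y_u^{ik}:k\in\mathcal N_i,\ u<t\}\subset H.$$

*Lemma 4:* Under (**A4**), $\|P_Se_t^i\|^2\le Cd_t$.

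*Proof:* Since $S$ is finite dimensional, every $f\in S$ can be written as $\sum_jf^j$ with $f^j\in S^j$ and $\|f^j\|\le C\|f\|$. As $e_t^j\perp S^j$,

$$\langle e_t^i,f\rangle=\sum_j\langle e_t^i-e_t^j,f^j\rangle\le C\|f\|\sqrt{d_t}.\qquad\square$$

For vectors indexed by the edges, define

$$\varphi\cdot\psi=\sum_{(k,i)\in\mathcal E}\sigma_{ik}^{-2}\varphi^{ik}\psi^{ik},\qquad|\varphi|^2=\varphi\cdot\varphi.$$

For deterministic $\varphi$ we then have $\langle\varphi\cdot w_u,w_u^{ik}\rangle=\varphi^{ik}$ and $\|\varphi\cdot w_u\|=|\varphi|$.

In the next lemma, $h^i$ may be viewed as a perturbation of the data that leaves agent $i$'s signal unchanged. The lemma finds one perturbation of the noise that each agent confuses with its own $h^i$.

*Lemma 5:* Assume (**A4**), and let $h^i\in H$ satisfy $h^i\perp S^i$ for all $i$. Define

$$\varphi_u^{ik}=\langle h^i,w_u^{ik}\rangle+\langle h^i-h^k,x_u^k\rangle,\qquad \zeta=\sum_{u<t}\varphi_u\cdot w_u. \tag{6}$$

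Then $h^i-\zeta\perp H_t^i$ for every $i$.

*Proof:* Since $\zeta\perp S$, we have $h^i-\zeta\perp H_0^i$. Suppose that $u<t$ and $h^j-\zeta\perp H_u^j$ for all $j$. As $x_u^k\in H_u^k$,

$$\langle\zeta,y_u^{ik}\rangle=\langle h^k,x_u^k\rangle+\varphi_u^{ik}=\langle h^i,y_u^{ik}\rangle .$$

Hence $h^i-\zeta\perp H_{u+1}^i$ for all $i$. □

## IV. Convergence and the Cube Root Law

*Theorem 6:* Under (**A1**) and (**A2**), rule (2) achieves mean square and strong consensus. If (**A3**) also holds, the limit is $\theta$, and for $t\ge1$,

$$V_t\le Ct^{-1/3},\qquad \sum_{u<t}(d_u+r_u)\le Ct^{1/3}. \tag{7}$$

*Proof:* Each $x_t^i$ is an $L^2$-bounded martingale, so it converges almost surely and in mean square. By (4), $d_t\to0$, so the limits coincide.

Under (**A3**), $e_t^j\perp\xi^j$. Therefore

$$v_t^i=\langle e_t^i,\theta\rangle=\sum_j\langle e_t^i-e_t^j,\xi^j\rangle\le C\sqrt{d_t}. \tag{8}$$

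Together with (4), this gives

$$V_t-V_{t+1}\ge cV_t^4. \tag{9}$$

As long as $V_{t+1}>0$, convexity gives $V_{t+1}^{-3}-V_t^{-3}\ge3V_t^{-4}(V_t-V_{t+1})\ge3c$. This proves the first bound in (7) and identifies the limit. By (4) and the Cauchy–Schwarz inequality,

$$\sum_{N\le u<2N}(d_u+r_u)\le C\sqrt{NV_N}\le CN^{1/3}.$$

Summing over dyadic intervals gives the second bound. □

*Corollary 7:* Suppose $G$ contains a spanning tree, and let $R$ be the set of nodes from which every node can be reached. Assume (**A2**) and (**A3**), with $\xi^i=0$ for $i\notin R$. Then $x_t^i\to\theta$ almost surely and $v_t^i=O(t^{-1/3})$ for all $i$.

*Proof:* The set $R$ is strongly connected and no edge enters it. Either Theorem 6 applies to it, or it consists of one agent who knows $\theta$. Lemma 3 carries the bound to all other nodes, and martingale convergence gives the almost sure limit. □

*Theorem 8:* Assume (**A1**) and (**A4**).

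(i) If $v_0^j>0$ for all $j$, then for every $i$,

$$v_t^i\asymp t^{-1/3},\qquad \frac1t\sum_{u<t}d_u\asymp t^{-2/3}.$$

(ii) If $v_0^j=0$ for some $j$, then $v_t^i\asymp t^{-1}$ for every $i$ with $v_0^i>0$.

*Proof:* Apply Lemma 5 with $h^i=e_0^i/v_0^i$ if $v_0^i>0$, and $h^i=0$ otherwise. These variables lie in $S$. If $v_0^i>0$, then

$$1=\langle h^i-\zeta,\theta\rangle=\langle h^i-\zeta,e_t^i\rangle.$$

Hence

$$\frac1{v_t^i}\le\|h^i-\zeta\|^2=\frac1{v_0^i}+\sum_{u<t}|\varphi_u|^2. \tag{10}$$

(i) Here $h^i-h^k\perp\theta$, so $\varphi_u^{ik}=-\langle h^i-h^k,e_u^k\rangle$. Lemma 4 gives $|\varphi_u|^2\le Cd_u$, and thus

$$\frac1{v_t^i}\le C\Big(1+\sum_{u<t}d_u\Big). \tag{11}$$

Substituting either upper bound from (7) into (11) gives the lower bound for the other quantity. For small $t$, note that $d_0>0$ by (8).

(ii) The vectors $\varphi_u$ are bounded, so (10) gives the lower bound. Lemma 3, applied along paths from $j$, gives the upper bound. □

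*Remark:* In case (i), the agents agree much faster than they learn. Both rates are slower than the $1/t$ rate at which suitably tuned stochastic approximation approaches its noise-dependent limit [8].

*Remark:* Let the signals be independent Gaussian scalars $z^i=\xi^i$, and suppose that all measurements were made public. By induction, the signals would stay conditionally independent given the public record, and $x_t^k$ would equal $\xi^k$ plus a public quantity. Each measurement would then reveal $\xi^k+w_t^{ik}$, giving error $O(1/t)$. For two agents, the only extra information is the noise on one's own outgoing link, which is independent of $\theta$.

We now determine the constant in Theorem 8(i) for symmetric links.

(**A5**) If $(k,i)\in\mathcal E$, then $(i,k)\in\mathcal E$ and $\sigma_{ik}=\sigma_{ki}$. □

Define

$$K=\min\Big\{\sum_{(k,i)\in\mathcal E}\frac{\|h^i-h^k\|^4}{4\sigma_{ik}^2}\ :\ h^i\in S,\ h^i\perp S^i,\ \langle h^i,\theta\rangle=1\ \text{for all } i\Big\}. \tag{12}$$

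This is a finite dimensional convex program. If all $v_0^i>0$, then $h^i=e_0^i/v_0^i$ is feasible. The argument of Lemma 4 gives $\|h^i\|\le C\max_j\|h^i-h^j\|$ for every feasible $h$. Hence, under (**A1**), the minimum is attained and $K>0$.

*Theorem 9:* Assume (**A1**), (**A4**), (**A5**), and $v_0^j>0$ for all $j$. Then for every $i$,

$$\lim_{t\to\infty}t^{1/3}E|x_t^i-\theta|^2=(3K)^{-1/3}. \tag{13}$$

Moreover, $t^{1/6}(x_t^1-\theta,\dots,x_t^n-\theta)$ converges in distribution to $(\chi,\dots,\chi)$, where $\chi\sim N(0,(3K)^{-1/3})$.

*Proof:* See the Appendix. □

## V. Randomly Failing Communication Links

Let $a_t^{ik}\in\{0,1\}$ indicate whether the link $(k,i)$ works at time $t$. Agent $i$ now observes $a_t^{ik}$ and $a_t^{ik}y_t^{ik}$ for $k\in\mathcal N_i$, and $\mathcal F_t^i$ is redefined accordingly. We call the link states *public* if $\mathcal F_t^i$ also contains all link indicators before time $t$. The measurements themselves remain private. In either case, the indicators before time $t$ are added to $\mathcal F_t$.

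(**A6**) For $(k,i)\in\mathcal E$, $P(a_t^{ik}=1|\mathcal F_t)=p_{ik}$ for a constant $p_{ik}>0$, and $E[a_t^{ik}w_t^{ik}|\mathcal F_t]=0$. □

*Theorem 10:* Assume (**A1**), (**A2**) and (**A6**).

(i) Mean square and strong consensus hold, whether or not the link states are public. Under (**A3**), the limit is $\theta$ and (7) holds.

(ii) Assume also (**A4**) and $v_0^j>0$ for all $j$. If the link process is public and independent of the signals and noises, then $v_t^i\asymp t^{-1/3}$ for all $i$.

*Proof:* (i) In Lemma 2, use $\eta=a_t^{ik}(y_t^{ik}-x_t^i)$. Its second moment is bounded and $\langle e_t^i,\eta\rangle=p_{ik}g_t^{ik}$. Thus (3) holds, and the rest of the proofs of Lemma 2 and Theorem 6 is unchanged.

(ii) Condition on the whole link sequence $a$. Then $x_t^i$ is the projection of $\theta$ onto the span of $S^i$ and the measurements received. Lemma 4 holds with the same constant, and Lemma 5 holds with $\varphi_u^{ik}$ set to zero on failed links. Hence (11) holds for the conditional quantities $v_t^i(a)$ and $d_u(a)$, with $C$ independent of $a$. Since $Ed_u(a)\le n^2d_u$, Jensen's inequality and (7) give

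$$v_t^i\ge c\Big(1+\sum_{u<t}Ed_u(a)\Big)^{-1}\ge ct^{-1/3}.\qquad\square$$

## VI. Examples

Both examples assume the hypotheses of Theorem 9.

*Complete graphs.* Let the $z^i$ be independent $N(0,1)$ variables, let $\theta$ be their average, and let $\sigma_{ik}=\sigma$. By convexity and permutation symmetry, (12) is solved by $h^i=\frac n{n-1}\sum_{j\ne i}z^j$. Thus $K=n^5/((n-1)^3\sigma^2)$, and

$$E|x_t^i-\theta|^2\sim\frac{n-1}{n^{5/3}}\Big(\frac{\sigma^2}{3t}\Big)^{1/3}.$$

*Trees.* Let $G$ be an undirected tree with independent signals, and write $\theta=\sum_i\xi^i$ with $\xi^i\in S^i$. Removing a link $\ell$ splits this sum into two parts, with variances $\alpha_\ell$ and $\beta_\ell$. Put $R_\ell=\alpha_\ell\beta_\ell/(\alpha_\ell+\beta_\ell)$. Then

$$E|x_t^i-\theta|^2\sim\Big(\frac2{3t}\Big)^{1/3}\sum_\ell(\sigma_\ell R_\ell)^{2/3}. \tag{14}$$

To see this, root the tree at node 1. Let $f_\ell$ be the value of $h$ at the parent minus its value at the child, and let $\theta_\ell$ be the sum of the $\xi^i$ below $\ell$. Feasibility in (12) implies

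$$f_\ell\perp\theta,\qquad \sum_\ell\langle f_\ell,\theta_\ell\rangle=\sum_i\langle h^1-h^i,\xi^i\rangle=1.$$

Conversely, any such $f_\ell\in S$ come from a feasible $h$: since the $S^i$ are orthogonal, $h^1$ can be chosen to make $h^i\perp S^i$ for all $i$. The component of $\theta_\ell$ orthogonal to $\theta$ has variance $R_\ell$. So we minimize $\sum_\ell\|f_\ell\|^4/(2\sigma_\ell^2)$ subject to $\sum_\ell\sqrt{R_\ell}\|f_\ell\|\ge1$. Hölder's inequality gives $K=\frac12\big(\sum_\ell(\sigma_\ell R_\ell)^{2/3}\big)^{-3}$, which proves (14).

## VII. Conclusion

Bayesian agents on a strongly connected digraph recover a sum of private terms exactly, despite measurement noise. In the linear Gaussian model with no initially informed agent, their mean square error has exact order $t^{-1/3}$, and for symmetric links the constant is given by (12). We have not determined whether $t^{1/3}v_t^i$ converges on every strongly connected digraph. Lower bounds for non-Gaussian signals, and for link failures known only to the receiver, also remain open.

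## Appendix: Proof of Theorem 9

The labeling is arbitrary, so it suffices to prove (13) for agent 1. Write $v_t=v_t^1$, $e_t=e_t^1$ and $\mathbf e_t=(e_t^1,\dots,e_t^n)$, and put

$$A_T=\sum_{s<T}v_s,\qquad B_T=\sum_{s<T}v_s^2 .$$

Theorems 6 and 8, with dyadic summation for the last bound, give

$$v_T\asymp T^{-1/3},\quad A_T\asymp T^{2/3},\quad B_T\asymp T^{1/3},\quad \sum_{s<T}v_sr_s\le C\log(T+1). \tag{A.1}$$

We also use $\sum_{s<T}d_s\le CT^{1/3}$ and $\sum_s(d_s^2+r_s^2)<\infty$ throughout.

Define the edge reversal $\tau$ by $(\tau\varphi)^{ik}=\varphi^{ki}$. By (**A5**), it is an isometric involution. We call $(\varphi+\tau\varphi)/2$ the symmetric part of $\varphi$. For $f\in\mathbb R^n$ and $h,q\in H^n$, define the edge vectors

$$(\nabla f)^{ik}=f^i-f^k,\qquad Q(h,q)^{ik}=\tfrac12\langle h^i-h^k,q^i-q^k\rangle .$$

The objective in (12) is $|Q(h,h)|^2$.

For $s\le u$, put

$$\gamma_{u,s}^{ik}=\langle x_u^1,w_s^{ik}\rangle=-\langle e_u,w_s^{ik}\rangle,\qquad b_{u,s}^{ik}=\langle e_u^i,e_s^i-e_s^k\rangle .$$

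The symmetric part of $b_{u,s}$ is $Q(\mathbf e_u,\mathbf e_s)$. For $s<u$, the relation $e_u^i\perp y_s^{ik}-x_s^i$ gives $b_{u,s}^{ik}=-\langle e_u^i,w_s^{ik}\rangle$. Also $\gamma_{u,u}=0$ and $|b_{u,u}|^2\le Cd_u$. Bessel's inequality therefore yields

$$\sum_{s\le u}|b_{u,s}-\gamma_{u,s}|^2\le Cd_u. \tag{A.2}$$

By Parseval's identity and Lemma 4,

$$0\le v_u-\sum_{s<u}|\gamma_{u,s}|^2\le Cd_u. \tag{A.3}$$

Finally, for $h$ and $\varphi$ as in Lemma 5, pairing $h^1-\zeta$ with $x_t^1$ gives

$$\langle h^1,x_t^1\rangle=\sum_{u<t}\gamma_{t,u}\cdot\varphi_u. \tag{A.4}$$

**Step 1—(The response to gradients is small).** We show that for $s<T$ and $f\in\mathbb R^n$,

$$\Big|\sum_{u=s}^{T-1}\gamma_{T,u}\cdot\nabla f\Big|\le CT^{17/60}\max_{i,j}|f^i-f^j|. \tag{A.5}$$

By linearity, we may take $f$ to be the indicator of a node $j$. We may also take $T$ large. Let $L=\lceil T^{9/10}\rceil$. By (A.3), the absolute values of any $3L$ terms add up to at most $C\sqrt{Lv_T}\le CT^{17/60}$. So assume $s+3L<T$.

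Since $\sum r_u^2<\infty$, there are times $p\in[s,s+L)$ and $p'\in[s+2L,s+3L)$ with $r_p,r_{p'}\le CL^{-1/2}$. By (9) and (A.1),

$$v_p^j-v_{p'}^j\ge\frac{V_p-V_{p'}}n-r_p-r_{p'}\ge cLT^{-4/3}-CL^{-1/2}\ge cT^{-13/30}.$$

In Lemma 5, take

$$h^j=\frac{x_{p'}^j-x_p^j}{v_p^j-v_{p'}^j},\qquad h^i=0\quad(i\ne j).$$

Then $h^j\perp S^j$ and $\|h^j\|\le CT^{13/60}$. The numbers $\psi_u=\langle h^j,x_u^j\rangle$ lie in $[0,1]$, vanish for $u\le p$, and equal 1 for $u\ge p'$. From (6) and Bessel's inequality,

$$\sum_{u<T}|\varphi_u-\psi_u\nabla f|^2\le C\|h^j\|^2\Big(1+\sum_{u<T}d_u\Big)\le C\|h^j\|^2T^{1/3}.$$

For $t=T$, the left side of (A.4) is 0 or 1. Hence

$$\Big|\sum_{u<T}\psi_u\,\gamma_{T,u}\cdot\nabla f\Big|\le1+C\sqrt{v_T}\,\|h^j\|\,T^{1/6}\le CT^{13/60}.$$

Since $\psi_u$ differs from $1_{\{u\ge s\}}$ at no more than $3L$ times, (A.5) follows.

**Step 2—(A monotonicity formula).** Fix $s<T$, and apply (A.4) with $h=\mathbf e_s$ and $t=T$. The left side is $v_s-v_T$. For $u<s$,

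$$\varphi_u^{ik}=\langle e_s^i,y_u^{ik}\rangle-\langle e_s^k,x_u^k\rangle=0.$$

For $u\ge s$,

$$\varphi_u^{ik}=\langle e_s^i-e_s^k,\theta-e_u^k\rangle=v_s^i-v_s^k+b_{u,s}^{ki}.$$

By (A.5), the variable

$$\rho_s=e_s-\sum_{u=s}^{T-1}(\tau b_{u,s})\cdot w_u$$

therefore satisfies

$$\langle\rho_s,e_T\rangle=v_T+\sum_{u=s}^{T-1}\gamma_{T,u}\cdot\tau b_{u,s}=v_s+O(T^{17/60}r_s). \tag{A.6}$$

We have $e_s\perp w_u^{ik}$ for $u\ge s$, and $\tau$ is an isometry. So (A.2) and (A.3) give

$$\sum_{s<T}\|\rho_s\|^2=A_T+\sum_{s\le u<T}|b_{u,s}|^2\le A_T+\big(\sqrt{A_T}+CT^{1/6}\big)^2\le2A_T+CT^{1/2}.$$

Define

$$\Delta_T=\sum_{s<T}\Big\|\rho_s-\frac{v_s}{v_T}e_T\Big\|^2 .$$

Expand the squares and use (A.6). By (A.1), the error terms from (A.6) total $O(T^{37/60}\log(T+1))$. Thus

$$0\le\Delta_T\le2A_T-\frac{B_T}{v_T}+CT^{19/30}. \tag{A.7}$$

Now let $J_T=B_T^2/A_T$, which is bounded by (A.1). Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we obtain

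$$\begin{aligned}\log J_{T+1}-\log J_T&\ge\frac{v_T^2}{A_TB_T}\Big(2A_T-\frac{B_T}{v_T}\Big)-CT^{-2}\\&\ge cT^{-5/3}\Delta_T-CT^{-31/30}.\end{aligned}$$

Hence $\sum_TT^{-5/3}\Delta_T<\infty$. In particular,

$$\frac1N\sum_{N\le T<4N}\Delta_T=o(N^{2/3}). \tag{A.8}$$

**Step 3—(Product form of the noise response).** For $s<u$, put $m_{u,s}=\gamma_{u,s}/(v_uv_s)$. Bessel's inequality, applied to each term of $\Delta_T$, gives

$$\sum_{s\le u<T}\Big|\tau b_{u,s}-\frac{v_s}{v_T}\gamma_{T,u}\Big|^2\le\Delta_T.$$

By (A.2), it follows that

$$\sum_{s<u<T}v_s^2v_u^2\,|\tau m_{u,s}-m_{T,u}|^2\le2\Delta_T+CT^{1/3}. \tag{A.9}$$

Choose five independent random integer times. Let $s$ and $u$ take each value $t\in[0,N)$ with probability $v_t^2/B_N$, and let $t_l$ be uniform on $[lN,(l+1)N)$ for $l=1,2,3$. Each of the five takes any value $t$ with probability at most $Cv_t^2N^{-1/3}$.

Write $X\approx Y$ if the mean of $1_{\{s<u\}}|X-Y|^2$ tends to zero as $N\to\infty$. Apply (A.8) and (A.9) to the triples

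$$(s,u,t_1),\quad(u,t_1,t_2),\quad(s,u,t_2),\quad(u,t_2,t_3),\quad(t_1,t_2,t_3).$$

This gives

$$m_{u,s}\approx\tau m_{t_1,u}\approx m_{t_2,t_1},\qquad m_{u,s}\approx\tau m_{t_2,u}\approx m_{t_3,t_2}\approx\tau m_{t_2,t_1}.$$

Let $\mu=\mu_N$ be the mean of the symmetric part of $m_{t_2,t_1}$. Then $\tau\mu=\mu$, and Jensen's inequality gives $m_{u,s}\approx\mu$. Equivalently,

$$\sum_{s<u<N}|\gamma_{u,s}-v_uv_s\mu|^2=o(N^{2/3}). \tag{A.10}$$

For large $N$, both $\sum_{s<u<N}|\gamma_{u,s}|^2$ and $\sum_{s<u<N}v_u^2v_s^2$ have order $N^{2/3}$. Hence $c\le|\mu|\le C$.

For each $u$, (A.3) and the triangle inequality give

$$\big(\sqrt{v_u}-|\mu|v_u\sqrt{B_u}\big)^2\le Cd_u+2\sum_{s<u}|\gamma_{u,s}-v_uv_s\mu|^2 .$$

Divide by $v_u\ge cN^{-1/3}$ and sum over $u<N$. This gives $\sum_{u<N}(1-|\mu|\sqrt{v_uB_u})^2=o(N)$. Since $v_uB_u$ is bounded,

$$\sum_{u<N}\big|1-|\mu|^2v_uB_u\big|=o(N). \tag{A.11}$$

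**Step 4—(Identification of the constant).** We prove that $|\mu_N|^2\to K$. Put

$$W=\sum_{u<N}v_uB_u,\qquad\lambda_s=\frac{v_s}W\sum_{u=s+1}^{N-1}v_u,\qquad q=\sum_{s<N}\lambda_s\mathbf e_s .$$

By (A.11), $N/W=|\mu|^2+o(1)$. Moreover,

$$\sum_s\lambda_sv_s=1,\qquad 0\le\lambda_s\le Cv_sN^{-1/3},\qquad\sum_s\lambda_s^2\le CN^{-1/3}.$$

Taking symmetric parts in (A.2) and (A.10) gives

$$\sum_{s,u<N}|Q(\mathbf e_u,\mathbf e_s)-v_uv_s\mu|^2=o(N^{2/3}).$$

Here the diagonal terms contribute only $O(\sum_s(d_s^2+v_s^4))=O(1)$. The Cauchy–Schwarz inequality now yields

$$|Q(q,q)-\mu|\le\Big(\sum_s\lambda_s^2\Big)\,o(N^{1/3})=o(1). \tag{A.12}$$

Let $h$ be a minimizer in (12). We have $q^i\perp S^i$ and, by (A.1),

$$\langle q^i,\theta\rangle=\sum_s\lambda_sv_s^i=1+O(N^{-1/3}\log N).$$

Thus $\tilde q^i=P_Sq^i+(1-\langle q^i,\theta\rangle)h^i$ is feasible in (12), and $\|\tilde q^i-\tilde q^k\|\le\|q^i-q^k\|+o(1)$. With (A.12), this proves

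$$K\le|\mu|^2+o(1). \tag{A.13}$$

For the reverse inequality, apply (A.4) to the minimizer $h$. Now $\varphi_s^{ik}=-\langle h^i-h^k,e_s^k\rangle$. The symmetric part of $\varphi_s$ is $Q(h,\mathbf e_s)$, and Lemma 4 gives $\sum_{s<u<N}|\varphi_s|^2\le CN^{4/3}$. Also $\langle h^1,x_u^1\rangle\to1$. Summing (A.4) over the times $u<N$, and using (A.10) and $\tau\mu=\mu$, we get

$$N+o(N)=\sum_{s<u<N}\gamma_{u,s}\cdot\varphi_s=W\,\mu\cdot Q(h,q)+o(N).$$

Two applications of the Cauchy–Schwarz inequality give $|Q(h,q)|^2\le|Q(h,h)|\,|Q(q,q)|$. Consequently,

$$|\mu|^2=\mu\cdot Q(h,q)+o(1)\le K^{1/4}|\mu|^{3/2}+o(1).$$

Together with (A.13), this proves $|\mu_N|^2\to K$.

**Step 5—(Pointwise asymptotics).** By Step 4 and (A.11),

$$\sum_{u<N}|1-Kv_uB_u|=o(N).$$

Fix $\varepsilon\in(0,1)$. As $t\to\infty$, we can choose $u_-\in[(1-\varepsilon)t,t]$ and $u_+\in[t,(1+\varepsilon)t]$ with $Kv_{u_\pm}B_{u_\pm}\to1$. Both $v_u$ and $B_u/u$ are nonincreasing, so

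$$\frac{v_{u_+}B_{u_+}}{1+\varepsilon}\le v_tB_t\le\frac{v_{u_-}B_{u_-}}{1-\varepsilon}.$$

Hence $Kv_tB_t\to1$. It follows that

$$B_{t+1}^3-B_t^3=3B_t^2v_t^2(1+o(1))\to3/K^2.$$

Thus $B_t\sim(3t/K^2)^{1/3}$ and $v_t\sim(3Kt)^{-1/3}$, which is (13).

Finally, by (7) there is $u\in[t,(1+\varepsilon)t]$ with $d_u=o(t^{-1/3})$. By (13), for every $i$,

$$\|x_u^i-x_t^i\|^2=v_t^i-v_u^i\le(C\varepsilon+o(1))\,t^{-1/3}.$$

Since $\varepsilon$ is arbitrary, $t^{1/3}d_t\to0$. Every entry of the covariance matrix of the zero mean Gaussian vector $t^{1/6}\mathbf e_t$ therefore tends to $(3K)^{-1/3}$. This proves the convergence in distribution. □

## References

[1] S. Aaronson, "The complexity of agreement," in *Proc. 37th ACM Symp. Theory of Computing*, 2005, pp. 634–643.

[2] R. J. Aumann, "Agreeing to disagree," *Ann. Statist.*, vol. 4, no. 6, pp. 1236–1239, 1976.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, pp. 702–732, 2004.

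[4] V. Borkar and P. Varaiya, "Asymptotic agreement in distributed estimation," *IEEE Trans. Autom. Control*, vol. AC-27, no. 3, pp. 650–655, 1982.

[5] P. DeMarzo, D. Vayanos, and J. Zwiebel, "Persuasion bias, social influence, and unidimensional opinions," *Quart. J. Econ.*, vol. 118, pp. 909–968, 2003.

[6] Y. Deshpande, E. Mossel, and Y. Sohn, "Agreement and statistical efficiency in Bayesian perception models," arXiv:2205.11561, 2022.

[7] M. Huang, "Stochastic approximation for consensus: A new approach via ergodic backward products," *IEEE Trans. Autom. Control*, vol. 57, no. 12, pp. 2994–3008, 2012.

[8] M. Huang and J. H. Manton, "Stochastic consensus seeking with measurement noise: Convergence and asymptotic normality," in *Proc. Amer. Control Conf.*, 2008.

[9] M. Huang and J. H. Manton, "Stochastic consensus seeking with noisy and directed inter-agent communication: Fixed and randomly varying topologies," *IEEE Trans. Autom. Control*, vol. 55, no. 1, pp. 235–241, 2010.

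[10] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, no. 1, pp. 355–369, 2009.

[11] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," arXiv:2507.09683, 2025.

[12] T. Li and J.-F. Zhang, "Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises," *IEEE Trans. Autom. Control*, vol. 55, no. 9, pp. 2043–2057, 2010.

[13] E. Mossel, N. Olsman, and O. Tamuz, "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747.

[14] J. N. Tsitsiklis and M. Athans, "Convergence and asymptotic agreement in distributed decision problems," *IEEE Trans. Autom. Control*, vol. AC-29, no. 1, pp. 42–50, 1984.

[15] X. Vives, "How fast do rational agents learn?" *Rev. Econ. Stud.*, vol. 60, no. 2, pp. 329–347, 1993.
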